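# How many cones does a conical algorithm need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conical algorithms minimize a concave function over a polytope $P\subset\mathbb R^n$ by repeatedly subdividing cones. We bound the number of cones for all subdivision strategies at once. If the algorithm starts from the cone of edges at a vertex, every strategy needs at least $(n/60)^n$ cones for a separable quadratic function on the hypercube, at every tolerance up to the whole range of the function. From the same starting cone, and with vertex solutions of the linear subproblems, $\omega$-subdivision is exactly optimal in the worst case on every product of simplices.

We then drop the requirement that the cones arise from successive subdivisions. If the level set to be certified contains $P+\delta(P-P)$, with $0<\delta\le 1/2$, then $(Cn/\delta)^{(n-1)/2}$ nonoverlapping cones suffice. This bound is sharp in both $n$ and $\delta$, up to the absolute constant $C$. To prove it we show that every convex body can be approximated within relative error $\delta$ by a simplicial polytope with that many facets.

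**Key words.** concave optimization – conical algorithms – $\omega$-subdivisions – lower bounds – polytopal approximation

## 1. Introduction

Let $P\subset\mathbb R^n$, $n\ge2$, be a full-dimensional polytope. Let $f:\mathbb R^n\to\mathbb R$ be a concave function with bounded level sets
$$D_\gamma=\{x: f(x)\ge\gamma\}.$$
We study the problem
$$\min_{x\in P} f(x). \tag{1}$$

Conical algorithms, which go back to Tuy [19], are a classical approach to (1); see [5]. They cover $P$ by cones, test each cone with a linear program, and subdivide the cones that fail. Much of their theory concerns where a cone should be subdivided. The $\omega$-subdivision strategy uses the solution of the linear program. Locatelli [11] and Jaumard and Meyer [6] proved that it terminates for every positive tolerance.

Termination does not tell us whether $\omega$-subdivision is a good strategy, or whether some other strategy could make the method efficient. We address these questions by counting cones. The first three results concern algorithms started from the cone of edges at the current vertex, which is the usual choice.

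1. On the hypercube every strategy can need $n^ne^{-O(n)}$ cones. This happens even for a separable quadratic objective with a single local minimizer (Theorem 1 and Corollary 1).
2. On a product of simplices of dimensions $n_1,\dots,n_r$, the $\omega$-subdivision strategy with vertex solutions needs at most $n!/(n_1!\cdots n_r!)$ cones in each pass, for every objective and every tolerance, including zero. No strategy can guarantee fewer (Theorem 2).
3. For packing polytopes with the current vertex at the origin and a fixed relative margin, the worst case of the best strategy is $n^n$, up to an exponential factor (Theorem 3 and Corollary 2).
4. If arbitrary nonoverlapping cones are allowed, the worst case over all polytopes with relative margin $\delta\le1/2$ is $(\Theta(n)/\delta)^{(n-1)/2}$ (Theorem 5). For fixed $\delta$ this is the square root of the number in item 3, up to an exponential factor.

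The last result rests on a theorem about convex bodies (Theorem 4). It gives the optimal dependence on the dimension for approximation by simplicial polytopes. The optimal dependence on the accuracy, in fixed dimension, was found in [1].

Sect. 2 describes the algorithms and reviews earlier work. Sect. 3 states the results and explains the ideas. The longer proofs are in the appendix.

Throughout, $|\cdot|$ is the Euclidean norm, $e_i$ is the $i$-th unit vector and $\mathbf 1=\sum_i e_i$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2. Description of conical algorithms

We use the scheme of [11]. Fix a tolerance $\varepsilon\ge0$.

**Phase I.** Find a vertex of $P$ whose value $\tau$ is no larger than that of any adjacent vertex, and move the origin to it. Put $D=D_{\tau-\varepsilon}$. For $x\ne0$, let $ext[x]$ be the point of $D$ farthest from the origin on the ray through $x$.

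A cone is described by a nonsingular matrix $Q$ whose columns satisfy $q_i=ext[q_i]$. We write
$$cone(Q)=\{Q\lambda:\lambda\ge0\},\qquad S(Q)=conv\{0,q_1,\dots,q_n\}\subset D .$$
Choose an initial cone containing $P$, called the *root*. If exactly $n$ edges of $P$ meet at the origin, the cone they span is called the *edge cone*.

**Phase II.**

1. For each new cone compute
$$\mu(Q)=\max\{\mathbf 1^TQ^{-1}x: x\in P\cap cone(Q)\}, \tag{2}$$
together with an optimal vertex $\omega(Q)$ of this linear program.
2. If $f(\omega(Q))<\tau$, return to Phase I, starting the local search from $\omega(Q)$.
3. Discard the cones with $\mu(Q)\le1$. If none remains, stop. The origin is then $\varepsilon$-optimal.
4. Select a remaining cone and a nonzero point $x^*=\sum_i\eta_iq_i$ with $\eta\ge0$. Replace the cone by the cones $cone(Q_i)$ with $\eta_i>0$, where $Q_i$ is $Q$ with column $q_i$ replaced by $ext[x^*]$. Go to Step 1.

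A *strategy* is any way of making the choices in Step 4. It may use complete knowledge of $f$ and $P$.

We say that a cone *passes the test* if $\mu(Q)\le1$, that is, if $P\cap cone(Q)\subset S(Q)$. The subdivisions made in one pass through Phase II form a rooted tree, and we count its leaves. A finite tree of such subdivisions is *certifying* if all its leaves pass the test. Phase II can stop in Step 3 only after building a certifying tree. Conversely, a strategy that follows a certifying tree leaves Phase II with at most as many leaves as that tree has.

The test also makes sense without a tree. A *conical cover* is a finite family of cones that pass the test and whose union contains $P$. A *conical partition* is a conical cover whose cones have disjoint interiors. The leaves of a certifying tree form a conical partition.

We measure accuracy in an affinely invariant way. An instance has *margin* $\delta\in(0,1/2]$ if
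$$P+\delta(P-P)\subset D. \tag{3}$$
If the origin is a global minimizer and $\varepsilon>0$, then (3) holds for some $\delta>0$ by continuity.

The best known strategies are bisection [18] and $\omega$-subdivision [2, 19, 21], which takes $x^*=\omega(Q)$. Combinations of the two are studied in [20], and $\omega$-bisection in [9]. For the related simplicial algorithm, Locatelli and Raber [12] proved exact finiteness under two additional assumptions, the more restrictive of which holds for hypercubes. The results of these papers concern convergence and finiteness.

In integer programming there are lower bounds valid for all branching trees [3]. For covers by simplices the classical tool is a volume comparison combined with Hadamard's inequality. It gives $n^{n/2}e^{-O(n)}$ for the cube; see [4] for this bound and its refinements. We know of no earlier lower bound for conical algorithms that exploits the tree structure.

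## 3. The main results and the ideas of the proofs

After a linear change of variables the root is the orthant $\mathbb R^n_+$, and all matrices in the tree are nonnegative. For $1\le\alpha\le\infty$ define
$$w_\alpha(Q)=\frac{|\det Q|}{\|q_1\|_\alpha\cdots\|q_n\|_\alpha}.$$
Hadamard's inequality says that $w_2(Q)\le1$ for each single cone. In a tree the leaves satisfy a joint inequality, similar to Kraft's inequality for prefix codes.

**Lemma 1.** *For every finite tree of subdivisions with root $\mathbb R^n_+$ and every $1\le\alpha<\infty$,*
$$\sum_{\text{leaves}}w_\alpha(Q)^\alpha\le1 .$$
*Moreover, $w_\infty(Q)\le1$ for every leaf.*

*Proof.* See the appendix. □

**Theorem 1.** *Let the root be $\mathbb R^n_+$, let $1<\alpha\le\infty$, and put $R_\alpha=\max\{\|x\|_\alpha:x\in D\cap\mathbb R^n_+\}$. Every certifying tree has at least*
$$\left(\frac{n!\,vol(P)}{R_\alpha^{\,n}}\right)^{\alpha/(\alpha-1)}$$
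*leaves, where the exponent is $1$ if $\alpha=\infty$.*

*Proof.* See the appendix. □

For $\alpha=2$ this is the square of the bound given by Hadamard's inequality.

**Corollary 1.** *Let $P=[0,1]^n$, and let the root be the edge cone at the origin. Suppose that for some vector $a$,*
$$f(x)\le f(0)+a^Tx-|x|^2\qquad\text{for all }x\ge0 .$$
*Then every certifying tree has at least $(n!)^2/(|a|^2+4\varepsilon)^n$ leaves.*

*Proof.* A point $x\in D\cap\mathbb R^n_+$ satisfies $|x|^2-|a||x|\le\varepsilon$. Hence $R_2^2\le|a|^2+4\varepsilon$, and Theorem 1 applies. □

For example, take
$$f(x)=\sum_{i=1}^n x_i(2-x_i). \tag{4}$$
This function is increasing on the cube, its range there is $[0,n]$, and the origin is its only local minimizer. For every $\varepsilon\in[0,n]$, every strategy started from the edge cone needs at least
$$\frac{(n!)^2}{(8n)^n}\ge\left(\frac n{60}\right)^n$$
cones. The cube has only $2^n$ vertices.

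Next we show that $\omega$-subdivision attains the bound of Theorem 1. Partition $\{1,\dots,n\}$ into blocks $J_1,\dots,J_r$ of sizes $n_1,\dots,n_r$, and let
$$P=\Big\{x\ge0:\sum_{i\in J_j}x_i\le1,\ j=1,\dots,r\Big\},\qquad M=n!\,vol(P)=\frac{n!}{n_1!\cdots n_r!}. \tag{5}$$
The affine symmetries of $P$ act transitively on its vertices. We may therefore assume that the vertex found in Phase I is the origin of (5).

**Theorem 2.** *Let $P$ be given by (5), let the root be the edge cone, and let $\varepsilon\ge0$.*

*(a) For every $f$, each pass through Phase II with $\omega$-subdivisions ends with at most $M$ leaves.*

*(b) There is an $f$, minimized over $P$ at the origin, for which every certifying tree has at least $M$ leaves.*

*Proof.* See the appendix. □

In particular, on the hypercube the best possible worst-case guarantee from the edge cone is exactly $n!$, and $\omega$-subdivision achieves it.

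For more general polytopes we give upper bounds using other strategies. A *packing polytope* is a polytope $\{x\ge0:Ax\le b\}$ with $A\ge0$ and $b>0$. Its edge cone at the origin is $\mathbb R^n_+$.

**Theorem 3.** *Suppose that the instance has margin $\delta$.*

*(a) If $P$ is a packing polytope and the root is the edge cone at the origin, there is a certifying tree with at most $(4n/\delta)^{n-1}$ leaves.*

*(b) For every $P$ and every root, there is a certifying tree with at most $n!\,(3n^2/\delta)^{n-1}$ leaves.*

*Proof.* See the appendix. □

We now ask what the test (2) can achieve without a tree. The answer comes from the following theorem.

**Theorem 4.** *Let $K\subset\mathbb R^n$ be a convex body with centroid at the origin, and let $0<\delta\le1/2$. There is a simplicial polytope $\Pi$ with*
$$(1-\delta)K\subset\Pi\subset K$$
*and at most $(Cn/\delta)^{(n-1)/2}$ facets.*

*Proof.* See the appendix. □

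Since $\Pi$ is simplicial, a bound of the same form holds for its total number of faces. Two earlier results are closest. Naszódi, Nazarov and Ryabogin [15] obtain $e^{O(n)}\delta^{-(n-1)/2}$ vertices, but do not bound the number of facets. Arya, Arya, da Fonseca and Mount [1] obtain $O(\delta^{-(n-1)/2})$ faces of all dimensions, with $n$ treated as a constant.

We construct $\Pi$ as the convex hull of a Poisson process and bound its expected number of facets by an integral involving the Hessian of one convex function. Directions in which $K$ has large caps are charged to the volume of $K$. Directions with small caps are charged to the volume of the polar body.

This division between $K$ and its polar, and the use of layers of points, come from [1]. Counting the facets of a random hull by integration goes back to [16]. Bounding the integral of a Hessian determinant by the volume of a gradient image is an idea used in [7]. The uniformity in $n$ also relies on the solution of the slicing problem [8].

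**Theorem 5.** *Let $n\ge2$ and $0<\delta\le1/2$.*

*(a) Every instance with margin $\delta$ has a conical partition with at most $(Cn/\delta)^{(n-1)/2}$ cones.*

*(b) There is an instance with margin $\delta$, with $f$ quadratic and the origin a global minimizer, for which every conical cover has at least $(cn/\delta)^{(n-1)/2}$ cones.*

*Proof.* See the appendix. □

Part (a) is deduced from Theorem 4 with a loss only in the constant, so part (b) shows that Theorem 4 is also sharp up to the value of $C$. Combining the results gives the following comparison.

**Corollary 2.** *Fix $\delta\in(0,1/2]$. Consider all instances with margin $\delta$ in which $P$ is a packing polytope and the current vertex is the origin. Up to factors exponential in $n$, which depend on $\delta$:*

- *the worst-case size of a smallest certifying tree rooted at the edge cone is $n^n$;*
- *the worst-case size of a smallest conical partition is $n^{n/2}$.*

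*Proof.* The upper bounds are Theorems 3(a) and 5(a). For the lower bounds take $P=[0,1]^n$, $f(x)=-\min_{y\in P}\|x-y\|_\infty$ and $\varepsilon=\delta$. Then $D=[-\delta,1+\delta]^n$.

Theorem 1 with $\alpha=\infty$ gives at least $n!/(1+\delta)^n$ leaves. By Hadamard's inequality each $S(Q)$ has volume at most $((1+\delta)\sqrt n)^n/n!$. Since these simplices cover $P$, the second lower bound follows. □

The same gap occurs for (4) with $\varepsilon=n$, an instance with margin $2/5$.

These results have three limits.

- The factorial lower bounds use the edge cone as root. For an arbitrary root we have only the bounds for conical covers.
- Theorem 5(a) is an existence result, and its cones may extend outside the edge cone.
- For general polytopes, our upper bound for trees does not match our lower bounds in the exponent of $n$ or of $1/\delta$.

## Appendix A. Proof of Theorem 1

*Proof of Lemma 1.* The quantity $w_\alpha$ is unchanged when a column is multiplied by a positive number, and it equals $1$ at the root. Suppose that $cone(Q)$ is subdivided at $x^*=\sum_i\eta_iq_i$. Replacing $q_i$ by $x^*$ multiplies the determinant by $\eta_i$. Hence
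$$w_\alpha(Q_i)=w_\alpha(Q)\,\frac{\|\eta_iq_i\|_\alpha}{\|x^*\|_\alpha}. \tag{6}$$

For nonnegative numbers, $\sum_iy_i^\alpha\le(\sum_iy_i)^\alpha$. Applying this in each coordinate gives
$$\sum_i\|\eta_iq_i\|_\alpha^\alpha\le\|x^*\|_\alpha^\alpha .$$
By (6), a subdivision cannot increase the sum of $w_\alpha^\alpha$ over the leaves. Likewise $\|\eta_iq_i\|_\infty\le\|x^*\|_\infty$, so $w_\infty$ cannot increase along a branch. □

*Proof of Theorem 1.* Suppose that a certifying tree has $N$ leaves. Their simplices $S(Q)$ cover $P$, and all their columns lie in $D\cap\mathbb R^n_+$. Therefore
$$n!\,vol(P)\le\sum_{\text{leaves}}|\det Q|\le R_\alpha^{\,n}\sum_{\text{leaves}}w_\alpha(Q)\le R_\alpha^{\,n}N^{1-1/\alpha}.$$
The last step uses Lemma 1 and Hölder's inequality. □

## Appendix B. Proof of Theorem 2

(a) We show by induction that each generated cone is spanned by

- unit vectors $e_i$, $i\in I$, for some nonempty set $I$, and
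- further vertices $v_1,\dots,v_m$ of $P$, where $m=n-|I|$. Each $v_s$ satisfies $f(v_s)\ge\tau$ and has a coordinate equal to $1$ in every block that meets $I$.

We call the blocks that meet $I$ *active*. The claim holds at the root, with $m=0$. Note also that $f(e_i)\ge\tau$ by Phase I.

Write a point of such a cone as $x=\sum_{i\in I}\lambda_ie_i+\sum_s\beta_sv_s$, with $\lambda,\beta\ge0$. The constraint of an active block $J_j$ reads
$$\sum_{i\in I\cap J_j}\lambda_i+\sum_s\beta_s\le1 .$$
At least one block is active, so $\sum_s\beta_s\le1$. This implies the constraints of the inactive blocks. Consequently
$$P\cap cone(Q)=conv\big(P_I\cup\{v_1,\dots,v_m\}\big),\qquad P_I=\{x\in P:x_i=0\text{ for }i\notin I\}.$$

The generators $e_i$ and $v_s$ belong to $D$, so the objective of (2) takes a value in $(0,1]$ at each of them. Suppose that the cone is subdivided. Then $\mu(Q)>1$, so $\omega(Q)$ is none of these generators and must be a vertex of $P_I$.

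The objective has positive coefficients on $P_I$. Hence $\omega(Q)=\sum_{i\in H}e_i$, where $H\subset I$ contains exactly one index from each active block, and $|H|\ge2$. Also $f(\omega(Q))\ge\tau$, since otherwise Phase II would have ended.

There is one child for each $i\in H$. It has index set $I\setminus\{i\}$ and the additional generator $\omega(Q)$. This completes the induction.

Put $d_j=|I\cap J_j|$. Each child lowers one positive $d_j$ by one, and different children lower different $d_j$. The multinomial coefficient $|I|!/(d_1!\cdots d_r!)$ is at least $1$ and equals the sum of the corresponding coefficients of the children. By induction on $|I|$, it bounds the number of leaves below the cone. At the root it equals $M$.

(b) Take $f(x)=-t\min_{y\in P}\|x-y\|_\infty$ with $t>0$. This function is concave, has bounded level sets, and gives $R_\infty=1+\varepsilon/t$. By Theorem 1, every certifying tree has at least $M(1+\varepsilon/t)^{-n}$ leaves. For large $t$ this number exceeds $M-1$. □

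## Appendix C. Proof of Theorem 3

We use an observation and two lemmas.

**Observation 1.** *Suppose that (3) holds. Let a cone be spanned by the vertices $y_1,\dots,y_n$ of a simplex $\Sigma$, and let $t\ge0$ be the largest number such that $t\Sigma$ meets $P$. If $t(\Sigma-\Sigma)\subset\delta(P-P)$, then the cone passes the test.*

*Proof.* Choose $y\in\Sigma$ with $ty\in P$. By (3), $ty_i=ty+t(y_i-y)\in D$. Thus
$$P\cap cone(Q)\subset conv\{0,ty_1,\dots,ty_n\}\subset S(Q).$$
□

The first lemma describes a standard bisection scheme [14].

**Lemma 2.** *Let $k$ be a power of two. Successive edge bisections divide the simplex $conv\{u_1,\dots,u_n\}$ into $k^{n-1}$ simplices, in each of which any two points differ by a vector*
$$\frac1k\sum_{i=1}^{n-1}s_i(u_{i+1}-u_i),\qquad |s_i|\le1 .$$

*Proof.* A *path simplex* of a cube is the convex hull of a shortest edge path between two opposite vertices. By an affine map we may assume that the given simplex is a path simplex of the unit $(n-1)$-cube, and that the $u_{i+1}-u_i$ are the unit vectors.

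Bisect the edge joining the two ends of the path. Each half is spanned by the centre of the cube and a path simplex of a facet. Repeat the operation in that facet, and so on.

After $n-1$ rounds there are $2^{n-1}$ simplices. Each is spanned by the centres of a complete flag of faces, so it is a path simplex of a cube of half the side length. Iterating proves the lemma. □

**Lemma 3.** *For any inner product, an $m$-dimensional simplicial cone can be subdivided as in Step 4 into at most $m!$ cones whose generators have pairwise nonnegative inner products.*

*Proof.* The case $m=1$ is trivial. For $m>1$, subdivide at the point $z$ of smallest norm in the convex hull of the generators. This point has nonnegative inner product with every point of the cone.

There are at most $m$ children, each spanned by $z$ and a facet of the cone. Apply the induction hypothesis to that facet. A subdivision at a point of the facet retains the generator $z$. □

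*Proof of Theorem 3(a).* We use Lozanovskii's scaling [13]. Rescale the coordinates so that $\mathbf 1$ maximizes $\prod_ix_i$ over $P$. The optimality condition gives $P\subset\{x:\mathbf 1^Tx\le n\}$. Since $P$ is a packing polytope, it contains $[0,1]^n$, and so $P-P\supset[-1,1]^n$.

Apply Lemma 2 with $u_i=ne_i$ and $2n/\delta\le k<4n/\delta$. Every resulting simplex has $\ell_\infty$-diameter at most $2n/k\le\delta$. Observation 1 applies with $t\le1$. □

*Proof of Theorem 3(b).* By John's theorem [17], there is an inner product whose unit ball $E$ satisfies $E\subset P-P\subset\sqrt nE$. We use its norm in this proof. Since $0\in P$, we have $P\subset\sqrt nE$.

Apply Lemma 3 to the root. In each resulting cone normalize the generators $u_1,\dots,u_n$ to unit length. Their convex hull has diameter at most $\sqrt2$, and all its points have norm at least $1/\sqrt n$.

Now apply Lemma 2 with $\sqrt2n^2/\delta\le k<3n^2/\delta$. The resulting simplices have diameter at most $\delta/n$. Observation 1 applies with $t\le n$. □

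## Appendix D. Proof of Theorem 4

Let $K^\circ$ be the polar body of $K$. We use four known inequalities.

- **Blaschke–Santaló** [17]. Since $K$ has centroid $0$, we have $vol(K)\,vol(K^\circ)\le(2\pi e/n)^n$.
- **Rogers–Shephard** [17]. Every convex body $A$ satisfies $vol(A-A)\le4^n\,vol(A)$.
- **Maximal entropy of the Gaussian.** If a bounded random vector $Y$ has a density at most $m$, then $(\det\mathrm{Cov}\,Y)^{1/2}\ge(2\pi e)^{-n/2}/m$.
- **The slicing theorem** of Klartag and Lehec [8, Theorem 1.2 and (6)]. If $W$ has a log-concave density, then $(\det\mathrm{Cov}\,W)^{1/2}\le C^n\exp(\mathrm{Ent}\,W)$, where $\mathrm{Ent}$ is differential entropy. In particular, if $W$ takes values in a convex body $B$, then
$$(\det\mathrm{Cov}\,W)^{1/2}\le C^n\,vol(B). \tag{7}$$

### The random polytope

Set
$$\sigma=\delta/2,\qquad k=2n,\qquad \Lambda=\sigma^{-(n+1)/2}.$$
Let $L\ge1$ be an integer, to be chosen at the end. For $0\le l\le L$ put
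$$\sigma_l=2^{-l}\sigma,\qquad b_l=1-\sigma_l,\qquad a_l=\Lambda\,\sigma^{-k}8^{kl}.$$
Define
$$\psi(T)=\sum_{l=0}^La_l(T-b_l)_+^k .$$

Let $\nu$ be the uniform probability measure on $K$. Take a Poisson process of pairs $(u,T)\in K\times\mathbb R$ with intensity $\nu(du)\,\psi'(T)\,dT$. Let $\Pi_0$ be the convex hull of the points $u/T$. Since $T\ge b_0$ for all pairs,
$$\Pi_0\subset(1-\sigma)^{-1}K. \tag{8}$$

Let $F$ be the number of $n$-element sets of pairs $(u_i,T_i)$ with the following two properties:

- the $u_i$ are linearly independent;
- the solution $\theta$ of $\langle\theta,u_i\rangle=T_i$, $i=1,\dots,n$, satisfies $\langle\theta,u\rangle\le T$ for all other pairs.

If $\Pi_0$ is a polytope with $0$ in its interior, it has at most $F$ facets.

Define the convex $C^2$ function $Z$ and the quantity $J$ by
$$Z(\theta)=\int\psi(\langle\theta,u\rangle)\,d\nu(u),\qquad J(\theta)=\big(\det\nabla^2Z(\theta)\big)^{1/2}.$$

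**Lemma 4.**
$$\mathbb EF\le\Big(\frac{2^n}{n!}\Big)^{1/2}\int_{\mathbb R^n}e^{-Z}Z^{n/2}J\,d\theta .$$

*Proof.* The probability that no pair satisfies $T<\langle\theta,u\rangle$ is $e^{-Z(\theta)}$. Apply the multivariate Mecke formula [10] and substitute $T_i=\langle\theta,u_i\rangle$. This gives
$$\mathbb EF=\frac1{n!}\int e^{-Z(\theta)}\int|\det(u_1,\dots,u_n)|\prod_i\psi'(\langle\theta,u_i\rangle)\,d\nu^n\,d\theta .$$

The Cauchy–Schwarz inequality, applied to the sum defining $\psi'$, gives $(\psi')^2\le\frac k{k-1}\psi\psi''\le2\psi\psi''$. A second application bounds the inner integral by
$$(2Z)^{n/2}\Big(\int\det(u_1,\dots,u_n)^2\prod_i\psi''(\langle\theta,u_i\rangle)\,d\nu^n\Big)^{1/2}.$$
By the Cauchy–Binet formula, the last integral equals
$$n!\det\int uu^T\psi''(\langle\theta,u\rangle)\,d\nu=n!\,J^2 .$$
□

### Caps

Fix $\theta\neq0$. Let $h=h(\theta)=\max_{u\in K}\langle\theta,u\rangle$, and let $u_0\in K$ attain the maximum. For $s>0$ put
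$$K(s)=\{u\in K:\langle\theta,u\rangle\ge h-s\},\qquad V(s)=\nu(K(s)),$$
$$m_j(s)=\int(\langle\theta,u\rangle-h+s)_+^j\,d\nu .$$

By convexity, for $\rho\ge1$,
$$K(\rho s)\subset u_0+\rho\,(K(s)-u_0),\qquad V(\rho s)\le\rho^nV(s). \tag{9}$$
Restricting the integral to $K(s/2)$, and using (9) and $k\ge n$, gives the lower bound in
$$4^{-k}s^kV(s)\le m_k(s)\le s^kV(s). \tag{10}$$
The upper bound is immediate. By Hölder's inequality and (10), for $i=1,2$,
$$s^{-i}m_k(s)\le m_{k-i}(s)\le m_k(s)^{1-i/k}V(s)^{i/k}\le(4/s)^im_k(s). \tag{11}$$

The function $Z$ vanishes where $h\le b_0$. We divide the remaining $\theta$ into the regions
$$\Omega_l=\{\theta:b_l<h\le b_{l+1}\}\quad(0\le l<L),\qquad \Omega_L=\{\theta:h>b_L\}.$$
On $\Omega_l$, with $s_j=h-b_j$, we have
$$Z=\sum_{j=0}^la_jm_k(s_j),\qquad \nabla^2Z=k(k-1)\sum_{j=0}^lp_j\,\mathbb E[Y_jY_j^T]. \tag{12}$$
Here $p_j=a_jm_{k-2}(s_j)$, and $Y_j$ has density proportional to $(\langle\theta,u\rangle-b_j)_+^{k-2}$ on $K$. This density is log-concave and is supported in $K(s_j)$.

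### The first region

**Lemma 5.**
$$\int_{\Omega_0}e^{-Z}Z^{n/2}J\,d\theta\le C^n\,n!\,\Lambda\sigma .$$

*Proof.* Write $s=s_0\in(0,\sigma/2]$ and $Y=Y_0$. We first bound $J$ from below.

By (10) and (11), the density of $Y$ is at most $4^k/(V(s)\,vol(K))$. Hence
$$(\det\mathrm{Cov}\,Y)^{1/2}\ge c^nV(s)\,vol(K).$$
Put $\bar y=\mathbb EY$. The variable $\langle\theta,Y\rangle$ lies in $[b_0,b_0+s]$, and $b_0\ge1/2$. By the Cauchy–Schwarz inequality,
$$\frac{\det\mathbb E[YY^T]}{\det\mathrm{Cov}\,Y}=1+\bar y^T(\mathrm{Cov}\,Y)^{-1}\bar y\ge\frac{\langle\theta,\bar y\rangle^2}{\mathrm{Var}\langle\theta,Y\rangle}\ge\frac1{4s^2}.$$
Moreover, $p_0\ge Z/s^2$ by (11), and $V(s)\ge Z/\Lambda$ by (10). Substituting these bounds in (12) gives
$$J\ge c^nn^nZ^{n/2+1}s^{-n-1}\,vol(K)/\Lambda. \tag{13}$$

The gradient $\nabla Z$ is $ka_0m_{k-1}(s)$ times a point of $K$. Since $0\in K$, (11) gives
$$\nabla Z\in(4kZ/s)\,K. \tag{14}$$
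The function $Z$ is convex and its Hessian is positive definite on $\Omega_0$. Therefore $\nabla Z$ is injective on $\Omega_0$.

For $z,r>0$ let
$$A(z,r)=\{\theta\in\Omega_0:\ z/2<Z\le z,\ \ r/2<s\le r\}.$$
By the change of variables formula and (14),
$$\int_{A(z,r)}J^2\,d\theta\le(8kz/r)^n\,vol(K).$$
Dividing by the lower bound (13) on this set, we obtain
$$\int_{A(z,r)}J\,d\theta\le C^nz^{n/2-1}r\Lambda .$$

On $A(z,r)$ we have $e^{-Z}Z^{n/2}\le e^{-z/2}z^{n/2}$. Sum over $r=\sigma/2,\sigma/4,\dots$ and over $z=2^j$, $j\in\mathbb Z$. The values of $r$ add up to $\sigma$, and
$$\sum_ze^{-z/2}z^{n-1}\le2^{n-1}\int_0^\infty e^{-y/2}y^{n-2}\,dy=4^{n-1}(n-2)! .$$
The lemma follows. □

### The remaining regions

**Lemma 6.** *For $1\le l\le L$,*
$$\int_{\Omega_l}e^{-Z}Z^{n/2}J\,d\theta\le2^{-l}\,C^n\,n!\,\frac{\sigma^{-n}}{\Lambda}.$$

*Proof.* Put $t=s_{l-1}$, and $\rho_j=2^{l-j}$ for $0\le j\le l$. Then $\sigma_l<t<h$. Since $s_j=t+(\rho_j-2)\sigma_l$, we also have $s_j\le\rho_jt$.

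From $Z\ge a_{l-1}m_k(t)$ and (10) we obtain
$$a_lV(t)\le(32/t)^kZ. \tag{15}$$
Since $a_j=\rho_j^{-3k}a_l$, inequalities (9) and (15) give
$$a_jV(s_j)\le\rho_j^{-2k}(32/t)^kZ .$$
The middle inequality of (11), together with $a_jm_k(s_j)\le Z$, then gives $p_j\le\rho_j^{-4}(32/t)^2Z$. Consequently
$$\sum_{j=0}^l\rho_j\sqrt{p_j}\le64\sqrt Z/t. \tag{16}$$

Consider the symmetric convex bodies
$$\Delta=K(t)-K(t),\qquad B=\Delta+[-u_0,u_0].$$
By (9), $K(s_j)\subset\rho_jB$.

Take the $Y_j$ to be independent. Let the $\xi_j$ be further independent variables, uniform on $[-\sqrt3,\sqrt3]$. The vector
$$W=\sum_{j=0}^l\sqrt{p_j}\,\big(Y_j+\xi_j\,\mathbb EY_j\big)$$
has a log-concave density, because it is a sum of independent log-concave vectors and $Y_0$ has a density. Its covariance is $\sum_jp_j\mathbb E[Y_jY_j^T]$. By (16), it takes values in $(192\sqrt Z/t)B$. Thus (7) and (12) give
$$J\le C^nn^nZ^{n/2}t^{-n}\,vol(B). \tag{17}$$

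Next we bound $vol(B)$. The cap $K(t)$ contains $u_0$ and $(1-t/h)u_0$, so $\Delta\supset(t/h)[-u_0,u_0]$. It follows that $B$ is covered by $\lceil h/t\rceil\le2h/t$ translates of $2\Delta$. The Rogers–Shephard inequality gives
$$vol(B)\le2\cdot8^n\,(h/t)\,V(t)\,vol(K).$$
Combine this with (15), (17) and the identity $a_l\sigma_l^k=4^{kl}\Lambda$. The result is
$$J\le C^nn^nZ^{n/2+1}\,h\,t^{-n-1}\Big(\frac{\sigma_l}{t}\Big)^k\,\frac{vol(K)}{4^{kl}\Lambda}. \tag{18}$$

We now integrate, using three facts:

- $e^{-Z}Z^{n+1}\le(n+1)!$;
- the set $\{\theta:h(\theta)\le y\}$ has volume $y^n\,vol(K^\circ)$;
- $h\le1+t\le2t/\sigma_l$, so $h^n(\sigma_l/t)^k\le2^n$.

With (18), they give
$$\int_{\Omega_l}e^{-Z}Z^{n/2}J\,d\theta\le C^n\,n!\,\frac{n^n\,vol(K)\,vol(K^\circ)}{4^{kl}\Lambda}\int_{\sigma_l}^\infty n\,t^{-n-1}\,dt .$$
The last integral equals $2^{nl}\sigma^{-n}$. The Blaschke–Santaló inequality and $2^{nl}4^{-kl}\le2^{-l}$ complete the proof. □

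### Conclusion

Lemmas 4–6 and the choice of $\Lambda$ give
$$\mathbb EF\le C^n\sqrt{n!}\,\Big(\Lambda\sigma+\frac{\sigma^{-n}}\Lambda\Big)\le(Cn/\delta)^{(n-1)/2}. \tag{19}$$
This bound does not depend on $L$.

The points $u$ belonging to pairs with $T\le1$ form a uniform Poisson sample of $K$. Its mean size is $\psi(1)\ge4^{kL}\Lambda$. Choose $L$ so large that the convex hull of this sample contains $(1-\sigma)K$ with probability at least $3/4$.

On this event, the corresponding points $u/T$ also have a convex hull containing $(1-\sigma)K$, because division by $T\le1$ only increases positive values of $\langle\theta,u\rangle$. Only finitely many points $u/T$ lie outside $(1-\sigma)K$. Hence $\Pi_0$ is a polytope containing $(1-\sigma)K$.

Almost surely this polytope is simplicial, since the intensity of the points $u/T$ is absolutely continuous. By Markov's inequality, $F\le2\,\mathbb EF$ with probability at least $1/2$. Some realization therefore has all these properties. By (8), the polytope $\Pi=(1-\sigma)\Pi_0$ satisfies
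$$(1-\delta)K\subset(1-\sigma)^2K\subset\Pi\subset K,$$
and (19) bounds its number of facets. □

## Appendix E. Proof of Theorem 5

(a) Let $z$ be the centroid of $P$. Apply Theorem 4 to $P-z$ with accuracy $\delta/2$, then rescale and translate. We obtain a simplicial polytope $\Pi$ with at most $(Cn/\delta)^{(n-1)/2}$ facets such that
$$P\subset\Pi\subset P+\delta(P-z)\subset D .$$

Take the cones over those facets $G$ of $\Pi$ whose affine hull does not contain the origin. They have disjoint interiors and cover $P$. The cone over $G$ meets $\Pi$ in $conv(\{0\}\cup G)$. Extending its generators to the boundary of $D$ can only enlarge this simplex, so the cone passes the test.

(b) Choose a polytope $P$ that contains a unit ball with centre $z$ and lies in the concentric ball of radius $1+\delta$. Place the origin at a vertex farthest from $z$, so that $1\le|z|\le3/2$.

Let $f(x)=-|x-z|^2$. The origin is a global minimizer. Choose $\varepsilon$ so that $D$ is the ball with centre $z$ and radius $1+4\delta$. Since $P$ has diameter at most $3$, condition (3) holds.

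Put $d=n-1$. For a cone in a conical cover, define
$$G=conv\{q_1,\dots,q_n\},\qquad G'=\{y\in G:|y-z|\ge1\}.$$
We first bound the $d$-dimensional volume of $G'$.

Let $y=\sum_i\lambda_iq_i\in G'$, in barycentric coordinates. Regard $\sum_i\lambda_i(q_i-y)(q_i-y)^T$ as an operator on the $d$-dimensional space parallel to $G$. Its determinant is $(d!\,vol_d\,G)^2\prod_i\lambda_i$, and its trace is
$$\sum_i\lambda_i|q_i-z|^2-|y-z|^2\le(1+4\delta)^2-1\le16\delta .$$
The arithmetic–geometric mean inequality gives
$$d!\,vol_d\,G\le(16\delta/d)^{d/2}\prod_{i=1}^n\lambda_i^{-1/2}.$$
The volume element on $G$ is $d!\,vol_d(G)\,d\lambda_1\cdots d\lambda_d$. Dirichlet's integral therefore yields
$$vol_d\,G'\le\Big(\frac{16\delta}d\Big)^{d/2}\frac{\pi^{n/2}}{\Gamma(n/2)}. \tag{20}$$

Now consider a ray from the origin making an angle of at most $\pi/6$ with $z$. It passes within distance $3/4$ of $z$, so it meets the unit ball around $z$. It leaves that ball at distance at least $|z|\cos(\pi/6)>1/2$ from the origin.

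The ray lies in some cone of the cover. Since that cone passes the test, the ray meets its simplex $G$ no earlier than it leaves $P$. Thus it meets $G'$ at a point of norm greater than $1/2$.

On such points, radial projection onto the unit sphere multiplies $d$-dimensional volume by at most $2^d$. The directions of the rays under consideration form a spherical cap of volume at least $2^{-d}\pi^{d/2}/\Gamma((n+1)/2)$. By (20), the number of cones is at least
$$4^{-d}\,\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)}\Big(\frac d{16\delta}\Big)^{d/2}\ge\sqrt{\frac2{\pi n}}\Big(\frac d{256\,\delta}\Big)^{d/2}\ge\Big(\frac{cn}\delta\Big)^{(n-1)/2}.$$
□
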